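\documentclass[letterpaper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\pen}{pen}

\title{Fair Range Clustering via One Minimum-Cost Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em fair range clustering}, the points of a metric space $(P,d)$ are divided into disjoint groups, and each group comes with a lower and an upper bound on the number of centers it may supply. The task is to choose a set $C$ of $k$ centers within these bounds that minimizes $(\sum_{v\in P}d(v,C)^p)^{1/p}$. Hotegni, Mahabadi and Vakilian proved that the problem has a constant factor approximation for every $p\in[1,\infty)$. Their proof rounds a linear programming relaxation, and so do the proofs that go through matroid median. We give a short, self-contained proof with no relaxation and no rounding. The algorithm partitions the points greedily at each distance scale and then computes a single minimum-cost flow. It is deterministic, and its approximation factor is $30$ for all $p$.
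\end{abstract}

\section{Introduction}
When the centers of a clustering serve as a summary of data about people, it matters which demographic groups the centers come from. \citet{kleindessner2019} modeled this by prescribing the number of centers from each group. Exact quotas can be expensive: one center too few in a group may leave a whole region of the data unrepresented. The {\em fair range} requirement replaces each quota by an interval. It was studied for $k$-center by~\citet{nguyen2022} and for the general $\ell_p$-objective by~\citet{hotegni2023}, whose main theorem is a polynomial time constant factor approximation.

Their algorithm has several stages. It runs an approximation algorithm for unconstrained clustering, solves an LP, consolidates the clients and restructures the fractional solution. It then solves a second LP, which is shown to be half-integral, filters the clients again, and finishes with a flow computation.

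\paragraph{Our contributions.}
We give a simpler proof of their theorem, with an explicit constant.

\begin{theorem}\label{thm:main}
For every $p\in[1,\infty)$, fair range $k$-clustering with the $\ell_p$-objective has a deterministic polynomial time $30$-approximation algorithm.
\end{theorem}

As in~\citep{hotegni2023}, the number of groups is arbitrary, no constraint is violated, the clients may have demands, and the candidate centers may differ from the clients.

The proof views the clustering cost as a weighted sum, over geometrically growing radii $r$, of the demand left farther than $r$ from the centers. For one radius, a greedy partition of the clients turns the task of covering this demand into a matching problem between centers and clusters. The difficulty is that the same $k$ centers must take part in the matchings for all radii. We place the matchings in series, smallest radius first, and treat each center as a unit of flow passing through them. A flow has no memory, so a unit that enters a cluster as one facility may leave it as another. However, this moves the unit by only $O(r)$, and these errors form a geometric series. The analysis consists of three short lemmas, and its only outside ingredient is that an integral minimum-cost flow can be found in polynomial time.

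Section~\ref{sec:description} sets up the problem and treats a single radius. Section~\ref{sec:flow} builds the network and proves Theorem~\ref{thm:main}. Appendix~\ref{sec:random}, which the proof does not use, lowers the constant by randomization.

\paragraph{Other related work.}
Two of our ingredients come from work on center problems with outliers. The greedy rule is that of~\citet{charikar2001}. Its matching property, Lemma~\ref{lem:matching}, is a weighted form of the charging argument of~\citet[Section~2.3 of the arXiv version]{chen2016} for matroid center with outliers; we prove it in full. Packing $k$ paths through layers of geometrically growing radii by a minimum-cost flow is an idea of~\citet{bajpai2021}. They use it for priority $k$-center with outliers, where each client has one given radius and the layers are built from an LP solution. What we add is to put every client in every layer, with prizes that telescope to the $\ell_p$-objective, and to observe that the greedy partitions then make an LP unnecessary. We are not aware of an earlier constant factor approximation for fair range $k$-median with arbitrarily many groups that avoids LP rounding.

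For $k$-center with exact quotas, a combinatorial algorithm based on matchings is due to~\citet{jones2020}. Other variants of the problem have lower bounds only~\citep{thejaswi2021}, capacities~\citep{gadekar2025}, or additional fairness constraints inside the clusters~\citep{funk2026}.

\begin{remark}\label{rem:matroid}
The other known route to a constant factor, also pointed out by~\citet{hotegni2023}, uses the fact that the subsets of feasible center sets form a matroid~\citep{elhalabi2020}. This reduction is short, but it passes all the work to an algorithm for matroid median~\citep{krishnaswamy2011,charikar2012,swamy2016,krishnaswamy2018}, which must also be extended to general $p$~\citep{vakilian2022}. All of these algorithms round an LP solution. The first three filter the clients by fractional cost, group them a second time, and appeal to the integrality of matroid intersection. The iterative rounding of~\citet{krishnaswamy2018} also uses geometric radii, with a geometric series bounding the rerouting distance. It re-solves an auxiliary LP while shrinking balls and maintaining a disjoint subfamily of them, and then shows that the final vertex is integral. Our proof has no fractional solution, matroid or argument about vertices. Its partitions are computed once, independently of each other and of $k$, $p$ and the ranges.
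\end{remark}

\section{Description of the Algorithm}\label{sec:description}
We work with the facility location form of the problem. Let $(P,d)$ be a metric space on $n$ points, in which distinct points may be at distance zero. The input specifies {\em clients} $D\subseteq P$ with demands $w\colon D\to\mathbb{Z}_{>0}$, {\em facilities} $F=F_1\uplus\cdots\uplus F_\ell\subseteq P$, integers $0\le\alpha_j\le\beta_j$ for $j\in[\ell]$, and an integer $k\ge1$. A set $C\subseteq F$ is {\em fair} if $|C|=k$ and $\alpha_j\le|C\cap F_j|\le\beta_j$ for all $j$.\footnote{To allow at most $k$ centers, run the algorithm for each of $1,\dots,k$ and keep the best solution.} We seek a fair set minimizing
\[
\cost(C):=\sum_{v\in D}w(v)\cdot d(v,C)^p .
\]
The clustering problem is the case $D=F=P$ with unit demands. We write $w(S):=\sum_{v\in S}w(v)$ and $B(x,r):=\{v\in D \mid d(x,v)\le r\}$.

\begin{remark}
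The $\ell_p$-objective is $\cost(C)^{1/p}$, so our goal is to approximate $\cost$ within a factor of $30^p$. Like~\citet{hotegni2023}, we treat $p$-th powers of distances as exact numbers; see Appendix~\ref{sec:prelim} for finite precision.
\end{remark}

\subsection{Constructing clusters for one radius}
Fix a radius $r\ge0$. Algorithm~\ref{alg:partition} partitions the clients into {\em clusters}. Demands are positive, so every iteration removes at least one client.

\begin{algorithm}[!ht]
\begin{algorithmic}[1]
\STATE {\bfseries Input:} a radius $r\ge 0$
\STATE $U\leftarrow D$
\WHILE{$U\neq\emptyset$}
\STATE {\bf let} $g\in P$ maximize $w(B(g,r)\cap U)$
\STATE {\bf output} the cluster $Q\leftarrow B(g,3r)\cap U$
\STATE $U\leftarrow U\setminus Q$
\ENDWHILE
\end{algorithmic}
\caption{Partitioning Clients.}
\label{alg:partition}
\end{algorithm}

Call a facility $u$ {\em adjacent} to a cluster $Q$ if $B(u,r)\cap Q\ne\emptyset$. Every cluster has diameter at most $6r$, so the triangle inequality gives the following.

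\begin{observation}\label{obs:dist}
If $v\in Q$ and the facilities $u,u'$ are adjacent to $Q$, then $d(v,u)\le7r$ and $d(u,u')\le8r$.
\end{observation}

\begin{lemma}\label{lem:matching}
For every $O\subseteq F$, some of the clusters can be matched to distinct adjacent facilities of $O$ so that the unmatched clusters have total demand at most $w(\{v\in D\mid d(v,O)>r\})$.
\end{lemma}
\begin{proof}
We build the matching along the run of Algorithm~\ref{alg:partition}. Let $A\subseteq O$ be the set of facilities not yet matched, and let $Z:=U\setminus\bigcup_{o\in A}B(o,r)$ be the set of remaining clients that they do not cover. Consider the potential
\[
w(Z)+(\text{total demand of the clusters left unmatched so far}).
\]
It starts at $w(\{v\in D\mid d(v,O)>r\})$ and ends at the total unmatched demand, so it suffices to keep it from increasing. Consider an iteration that picks $g$ and $Q$. Let $U,A,Z$ have their values at the start of this iteration, and write $B(x):=B(x,r)\cap U$.

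If no facility of $A$ is adjacent to $Q$, then $Q\subseteq Z$. We leave $Q$ unmatched, and the potential does not change.

Otherwise, we match $Q$ to an adjacent $o\in A$. Then $Z$ loses $Z\cap Q$ and gains only clients of $B(o)\setminus Q$. So it is enough to choose $o$ with $w(B(o)\setminus Q)\le w(Z\cap Q)$. There are two cases.
\begin{itemize}[leftmargin=*]
\item {\bf $B(o)$ meets $B(g)$ for some $o\in A$.} This $o$ is adjacent to $Q$, because $B(g)\subseteq Q$. Moreover $d(g,o)\le2r$, so $B(o)\setminus Q$ is empty.
\item {\bf $B(o)$ is disjoint from $B(g)$ for all $o\in A$.} Then $B(g)\subseteq Z\cap Q$. Any adjacent $o\in A$ will do, since $w(B(o))\le w(B(g))$ by the choice of $g$.\qedhere
\end{itemize}
\end{proof}

\subsection{Choosing the radii}
Let $r_0:=0$. As long as some client--facility distance exceeds $r_i$, let $r_{i+1}$ be twice the smallest such distance. This gives radii $r_0<r_1<\dots<r_h$, where $h\le n^2$, with two properties.
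\begin{enumerate}[label=(R\arabic*)]
\item\label{prop:sum} For every $i$, we have $r_0+\dots+r_{i-1}\le r_i$.
\item\label{prop:round} Every client--facility distance $x$ is at most $r_h$, and the smallest radius that is at least $x$ is at most $2x$.
\end{enumerate}
The first follows by induction from $r_{i+1}\ge2r_i$. The second holds because $r_0=0$ and because $x>r_i$ implies that $r_{i+1}$ exists and is at most $2x$.

For each $i<h$, we run Algorithm~\ref{alg:partition} with $r=r_i$ and call its output the clusters of {\em level} $i$. Adjacency to these clusters refers to the radius $r_i$, and clusters of different levels count as different objects. A cluster $Q$ of level $i$ has the {\em prize}
\[
\pi(Q):=(r_{i+1}^p-r_i^p)\cdot w(Q).
\]

\section{Flow Algorithm}\label{sec:flow}
\subsection{Constructing the network}
The network has a source $s$, a sink $t$, a vertex $a_j$ for each group $j$, a vertex $(u,i)$ for each $u\in F$ and $0\le i\le h$, and two vertices $Q^{\mathrm{in}},Q^{\mathrm{out}}$ for each cluster $Q$. For each $j\in[\ell]$, there is an edge $s\to a_j$ whose flow must lie in $[\alpha_j,\beta_j]$. The remaining edges have capacity $1$:
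\begin{itemize}[leftmargin=*]
\item For each $j\in[\ell]$ and $u\in F_j$, there is a path
\[a_j\to(u,0)\to(u,1)\to\dots\to(u,h)\to t.\]
\item For each cluster $Q$ of level $i$, there is a single edge $Q^{\mathrm{in}}\to Q^{\mathrm{out}}$. For each facility $u$ adjacent to $Q$, there are edges $(u,i)\to Q^{\mathrm{in}}$ and $Q^{\mathrm{out}}\to(u,i+1)$.
\end{itemize}
The edge $Q^{\mathrm{in}}\to Q^{\mathrm{out}}$ costs $-\pi(Q)$, and all other edges cost zero.

From now on, a {\em flow} is a feasible integral $s$--$t$ flow of value $k$. A flow $f$ {\em visits} $Q$ if it uses the edge $Q^{\mathrm{in}}\to Q^{\mathrm{out}}$. Its {\em penalty} $\pen(f)$ is the total prize of the clusters it does not visit. Cost and penalty differ by the constant $\sum_Q\pi(Q)$, so a minimum-cost flow has minimum penalty. The algorithm computes such a flow $f$ and returns
\[
C_f:=\{u\in F\mid f\text{ passes through }(u,0)\}.
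\]

\subsection{Converting between center sets and flows}

\begin{lemma}\label{lem:set-to-flow}
For every fair set $O$, there is a flow $f$ with $\pen(f)\le2^p\cdot\cost(O)$.
\end{lemma}
\begin{proof}
At each level, take the matching that Lemma~\ref{lem:matching} gives for $O$. For each $o\in O$, send one unit from $s$ through the vertex of its group and through $(o,0),\dots,(o,h)$ to $t$. From $(o,i)$ to $(o,i+1)$, this unit goes through the level-$i$ cluster matched to $o$ if there is one, and along the direct edge otherwise. These $k$ paths share only the edges $s\to a_j$, which carry $|O\cap F_j|\in[\alpha_j,\beta_j]$ units. So they form a flow $f$, and $f$ visits every matched cluster. Hence,
\begin{align*}
\pen(f)
&\le\sum_{i<h}(r_{i+1}^p-r_i^p)\cdot w(\{v\in D\mid d(v,O)>r_i\}) &&\rhd\text{by Lemma~\ref{lem:matching}}\\
&=\sum_{v\in D}w(v)\sum_{i:\ r_i<d(v,O)}(r_{i+1}^p-r_i^p)\\
&\le\sum_{v\in D}w(v)\cdot\big(2\,d(v,O)\big)^p &&\rhd\text{by~\ref{prop:round}},
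\end{align*}
since the inner sum telescopes to the $p$-th power of the smallest radius that is at least $d(v,O)$.
\end{proof}

\begin{lemma}\label{lem:flow-to-set}
For every flow $f$, the set $C_f$ is fair and $\cost(C_f)\le15^p\cdot\pen(f)$.
\end{lemma}
\begin{proof}
For $u\in F_j$, the only edge entering $(u,0)$ comes from $a_j$ and has capacity $1$. So $|C_f\cap F_j|$ equals the flow on $s\to a_j$, and $C_f$ is fair.

For a client $v$, let $i(v)$ be the lowest level at which $f$ visits the cluster containing $v$, and let $i(v):=h$ if there is no such level. The clusters containing $v$ at lower levels are not visited, so
\[
\pen(f)\ \ge\ \sum_{v\in D}w(v)\sum_{m<i(v)}(r_{m+1}^p-r_m^p)\ =\ \sum_{v\in D}w(v)\cdot r_{i(v)}^p .
\]
It remains to show that $d(v,C_f)\le15r_i$, where $i=i(v)$. For $i=h$, this follows from~\ref{prop:round}. For $i<h$, trace the unit of flow that enters the level-$i$ cluster $Q\ni v$ back to the source. It passes through vertices $(u_0,0),(u_1,1),\dots,(u_i,i)$, where $u_0\in C_f$ and $u_i$ is adjacent to $Q$. For each $m<i$, the facilities $u_m$ and $u_{m+1}$ are equal or adjacent to a common cluster of level $m$. Therefore,
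\begin{align*}
d(v,C_f)&\le d(v,u_i)+\sum_{m<i}d(u_m,u_{m+1})\\
&\le 7r_i+8\sum_{m<i}r_m &&\rhd\text{by Observation~\ref{obs:dist}}\\
&\le 15r_i &&\rhd\text{by~\ref{prop:sum}},
\end{align*}
as required.
\end{proof}

The two lemmas together give the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $n^2$ levels, each with at most $n$ clusters. So in polynomial time we can build the network and either find a minimum-cost flow $f$ or learn that there is no flow (Theorem~\ref{thm:mcf}). In the latter case there is no fair set, by Lemma~\ref{lem:set-to-flow}. In the former case $C_f$ is fair by Lemma~\ref{lem:flow-to-set}. As $f$ has minimum penalty, Lemmas~\ref{lem:flow-to-set} and~\ref{lem:set-to-flow} show that every fair set $O$ satisfies
\[
\cost(C_f)\le15^p\cdot\pen(f)\le30^p\cdot\cost(O).
\]
Taking $p$-th roots completes the proof.
\end{proof}

\section*{Conclusion}
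Up to a factor of $30$, fair range clustering with any $\ell_p$-objective is a minimum-cost flow problem on a greedily constructed network. This recovers the main theorem of~\citet{hotegni2023} without LP rounding. The range constraints appear only as bounds on the edges leaving the source, and they play no role in the geometric part of the argument.

\begin{thebibliography}{99}

\bibitem[Ailon et~al.(2008)]{ailon2008}
N.~Ailon, M.~Charikar, and A.~Newman.
\newblock Aggregating inconsistent information: Ranking and clustering.
\newblock {\em Journal of the ACM}, 55(5), 2008.

\bibitem[Bajpai et~al.(2021)]{bajpai2021}
T.~Bajpai, D.~Chakrabarty, C.~Chekuri, and M.~Negahbani.
\newblock Revisiting priority $k$-center: Fairness and outliers.
\newblock In {\em ICALP}, 2021. arXiv:2103.03337.

\bibitem[Charikar and Li(2012)]{charikar2012}
M.~Charikar and S.~Li.
\newblock A dependent LP-rounding approach for the $k$-median problem.
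\newblock In {\em ICALP}, 2012.

\bibitem[Charikar et~al.(2001)]{charikar2001}
M.~Charikar, S.~Khuller, D.~M. Mount, and G.~Narasimhan.
\newblock Algorithms for facility location problems with outliers.
\newblock In {\em SODA}, 2001.

\bibitem[Chen et~al.(2016)]{chen2016}
D.~Z. Chen, J.~Li, H.~Liang, and H.~Wang.
\newblock Matroid and knapsack center problems.
\newblock {\em Algorithmica}, 75(1), 2016. arXiv:1301.0745.

\bibitem[El~Halabi et~al.(2020)]{elhalabi2020}
M.~El~Halabi, S.~Mitrovi\'c, A.~Norouzi-Fard, J.~Tardos, and J.~Tarnawski.
\newblock Fairness in streaming submodular maximization: Algorithms and hardness.
\newblock In {\em NeurIPS}, 2020.

\bibitem[Funk et~al.(2026)]{funk2026}
N.~Funk, A.~Hennes, J.~Hillebrand, and S.~Sturm.
\newblock Constant-factor approximations for doubly constrained fair $k$-center, $k$-median and $k$-means.
\newblock arXiv:2604.16061, 2026.

\bibitem[Gadekar and Thejaswi(2025)]{gadekar2025}
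A.~Gadekar and S.~Thejaswi.
\newblock Capacitated fair-range clustering: Hardness and approximation algorithms.
\newblock arXiv:2505.15905, 2025.

\bibitem[Hotegni et~al.(2023)]{hotegni2023}
S.~S. Hotegni, S.~Mahabadi, and A.~Vakilian.
\newblock Approximation algorithms for fair range clustering.
\newblock In {\em ICML}, 2023. arXiv:2306.06778.

\bibitem[Jones et~al.(2020)]{jones2020}
M.~Jones, H.~L. Nguyen, and T.~Nguyen.
\newblock Fair $k$-centers via maximum matching.
\newblock In {\em ICML}, 2020.

\bibitem[Kleindessner et~al.(2019)]{kleindessner2019}
M.~Kleindessner, P.~Awasthi, and J.~Morgenstern.
\newblock Fair $k$-center clustering for data summarization.
\newblock In {\em ICML}, 2019.

\bibitem[Krishnaswamy et~al.(2011)]{krishnaswamy2011}
R.~Krishnaswamy, A.~Kumar, V.~Nagarajan, Y.~Sabharwal, and B.~Saha.
\newblock The matroid median problem.
\newblock In {\em SODA}, 2011.

\bibitem[Krishnaswamy et~al.(2018)]{krishnaswamy2018}
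R.~Krishnaswamy, S.~Li, and S.~Sandeep.
\newblock Constant approximation for $k$-median and $k$-means with outliers via iterative rounding.
\newblock In {\em STOC}, 2018. arXiv:1711.01323.

\bibitem[Meyerson et~al.(2000)]{meyerson2000}
A.~Meyerson, K.~Munagala, and S.~Plotkin.
\newblock Cost-distance: Two metric network design.
\newblock In {\em FOCS}, 2000.

\bibitem[Nguyen et~al.(2022)]{nguyen2022}
H.~L. Nguyen, T.~Nguyen, and M.~Jones.
\newblock Fair range $k$-center.
\newblock arXiv preprint, 2022.

\bibitem[Schrijver(2003)]{schrijver2003}
A.~Schrijver.
\newblock {\em Combinatorial Optimization: Polyhedra and Efficiency}.
\newblock Springer, 2003.

\bibitem[Swamy(2016)]{swamy2016}
C.~Swamy.
\newblock Improved approximation algorithms for matroid and knapsack median problems and applications.
\newblock {\em ACM Transactions on Algorithms}, 12(4), 2016. arXiv:1310.7834.

\bibitem[Thejaswi et~al.(2021)]{thejaswi2021}
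S.~Thejaswi, B.~Ordozgoiti, and A.~Gionis.
\newblock Diversity-aware $k$-median: Clustering with fair center representation.
\newblock In {\em ECML PKDD}, 2021. arXiv:2106.11696.

\bibitem[Vakilian and Yal\c{c}{\i}ner(2022)]{vakilian2022}
A.~Vakilian and M.~Yal\c{c}{\i}ner.
\newblock Improved approximation algorithms for individually fair clustering.
\newblock In {\em AISTATS}, 2022. arXiv:2106.14043.

\end{thebibliography}

\appendix
\section{Preliminaries}\label{sec:prelim}
The one result we use without proof is the following textbook fact; see~\citep[Chapter~12]{schrijver2003}.

\begin{theorem}\label{thm:mcf}
Consider a directed graph with vertices $s$ and $t$, in which every edge has finite integral lower and upper bounds and a rational cost of either sign. Given an integer $k$, one can decide in deterministic polynomial time whether there is a feasible $s$--$t$ flow of value $k$ and, if so, find one that has minimum cost and is integral.
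\end{theorem}

For rational distances and a fixed integer $p$, the prizes are rationals of polynomial size. For other values of $p$, an implementation in finite precision replaces each prize $\pi(Q)$ by a rational in $[\pi(Q),(1+\varepsilon)\pi(Q)]$. A penalty is a sum of prizes, so the computed flow has penalty within a factor $1+\varepsilon$ of the minimum. The approximation factor is then at most $30(1+\varepsilon)$.

\section{Improving the constant with random clusters}\label{sec:random}
The same network gives a better constant if Algorithm~\ref{alg:partition} is replaced by the random pivot rule of~\citet{ailon2008}. We choose pivots in proportion to their demand, a device for aggregating demand without bias that appears in~\citep{meyerson2000}.

\begin{theorem}
A randomized variant of the algorithm has expected approximation factor at most $10$ for every $p\in[1,\infty)$.
\end{theorem}
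\begin{proof}
In each iteration of Algorithm~\ref{alg:partition}, pick a {\em pivot} $g\in U$ with probability $w(g)/w(U)$ and output $Q:=B(g,2r)\cap U$. Call a facility $u$ adjacent to $Q$ if $d(u,g)\le r$. Observation~\ref{obs:dist} now holds with $3r$ and $2r$ in place of $7r$ and $8r$. Hence Lemma~\ref{lem:flow-to-set} holds with $5$ in place of $15$.

Fix an optimal fair set $O$ and let $Z:=\{v\in D\mid d(v,O)>r\}$. Pivots are more than $2r$ apart, so no facility is adjacent to two clusters. Thus all clusters whose pivots lie outside $Z$ can be matched to distinct adjacent facilities of $O$. In any iteration, conditioned on $U$,
\[
\mathbf{E}\big[w(Q)\cdot\mathbf{1}_{g\in Z}\big]
=\sum_{\substack{x\in Z\cap U,\ y\in U\\ d(x,y)\le2r}}\frac{w(x)\,w(y)}{w(U)}
=\mathbf{E}\big[w(Q\cap Z)\big],
\]
where the first equality takes $x$ as the pivot and the second takes $y$. Summing over the iterations, the expected unmatched demand is $w(Z)$. So the bounds of Lemmas~\ref{lem:matching} and~\ref{lem:set-to-flow} hold in expectation, and the output satisfies $\mathbf{E}[\cost(C_f)]\le10^p\cdot\cost(O)$. Jensen's inequality gives $\mathbf{E}[\cost(C_f)^{1/p}]\le10\cdot\cost(O)^{1/p}$.
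\end{proof}

\end{document}
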